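# Sharp Iteration-Complexity of the Generalized Forward–Backward Splitting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Fadili and Peyré bounded the number of iterations that Generalized Forward–Backward (GFB) splitting needs to meet a subgradient termination criterion. The objective is $f+\sum_i h_i$, with convex terms and $\beta^{-1}$-Lipschitz $\nabla f$. We determine how far their bound can be improved.

For the exact, unrelaxed algorithm with step-size $\gamma\le3\beta/2$, started within distance $d_0$ of a fixed point, the worst case of the squared criterion at iteration $k$ is exactly $k^k(k+1)^{-k-1}d_0^2/\gamma^2$, as if $f$ were absent. For larger steps this formula fails at $k=1$.

Now allow any $\gamma<2\beta$, relaxations converging to some $\lambda\in\,]0,2-\frac{\gamma}{2\beta}[$, and errors summable with weights $\sqrt{k+1}$. The worst-case number of iterations needed to bring the squared criterion below $\epsilon$ is then asymptotic to $D^2/(2\mathrm e\lambda(2-\lambda)\gamma^2\epsilon)$, where $D$ is $d_0$ plus the accumulated errors. The factor 2 comes from an equipartition law between the criterion and the disagreement of the proximal points. For general monotone inclusions, this factor is lost and the forward term does have a cost.

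## 1. Introduction

### 1.1 Problem statement

Consider
$$\min_{x\in\mathcal H}\ f(x)+\sum_{i=1}^n h_i(x),\tag{1}$$
where $\mathcal H$ is a real Hilbert space, all functions are proper, convex and lower semicontinuous, and $\nabla f$ is $\beta^{-1}$-Lipschitz. This is a special case of the inclusion
$$0\in Bx+\sum_{i=1}^nA_ix,\tag{2}$$
with $B$ $\beta$-cocoercive and the $A_i$ maximal monotone.

Take weights $\omega_i>0$ summing to 1, $\gamma\in\,]0,2\beta[$, $\alpha=\frac{2\beta}{4\beta-\gamma}$ and $\lambda_k\in\,]0,1/\alpha[$. With $x^k=\sum_i\omega_iz_i^k$, the inexact GFB algorithm [2] reads
$$u_i^{k+1}=\operatorname{prox}_{\frac{\gamma}{\omega_i}h_i}\big(2x^k-z_i^k-\gamma\nabla f(x^k)\big),\qquad z_i^{k+1}=z_i^k+\lambda_k(u_i^{k+1}+\varepsilon_i^k-x^k).\tag{3}$$
Here $\varepsilon_i^k$ collects the effect of the gradient and proximal errors.

Let $\bar u^{k+1}=\sum_i\omega_iu_i^{k+1}$. The vector $g^k=\gamma^{-1}(x^k-\bar u^{k+1})-\nabla f(x^k)$ belongs to $\sum_i\partial h_i(u_i^{k+1})$. Liang, Fadili and Peyré [1] proposed to stop when $s_k^2\le\epsilon$, where
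$$s_k=\|g^k+\nabla f(\bar u^{k+1})\|.$$
Without errors and with constant $\lambda\in[\frac1{2\alpha},\frac1\alpha[$, their pointwise bound is
$$\gamma^2s_k^2\le\frac{d_0^2}{\tau(k+1)},\qquad \tau=\lambda\Big(2-\frac{\gamma}{2\beta}-\lambda\Big).\tag{4}$$

Their proof uses only that the GFB operator is $\alpha$-averaged and that its fixed point residual dominates $\gamma s_k$. It therefore treats (1) and (2) alike. This raises two questions. Is the degradation of $\tau$ with $\gamma/\beta$ real for (1)? And since $s_k$ ignores the disagreement between the $u_i^{k+1}$, is the criterion met earlier than the residual suggests?

Much is now known about the residual. The exponent in its rate is optimal already for Douglas–Rachford splitting [3], and the error condition of [1] was weakened in [4]. The exact factor $k^k/(k+1)^{k+1}$ was found for the proximal point algorithm in [5], and for averaged iterations with a range of constant relaxations in [6]; see [7] for Douglas–Rachford. Applied to GFB, these results gain a factor tending to $\mathrm e=\exp(1)$ in (4), but they keep $\tau$. The constant $\alpha$ cannot be improved for general operators [8].

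When $f$ is quadratic and $\gamma<\beta$, a forward–backward step is a proximal step in another metric [9]. In that case the upper bound of Theorem 1 below can be deduced from [5]. This device is unavailable for general $f$. The recent exact rates in [10, 11] concern primal–dual gaps and objective values.

### 1.2 Contributions

We answer both questions, with matching examples.

- For the exact, unrelaxed algorithm, $f$ has no effect on the worst case at any iteration if and only if $\gamma\le3\beta/2$ (Theorem 1).
- Along an exact run, the squared residual is split evenly, on average, between the criterion and the disagreement, up to a remainder that we bound (Theorem 2).
- Under assumptions weaker than those of the pointwise bound for $s_k$ in [1], we find the exact leading constant of the stopping time (Theorem 3). The factor $\tau$ in (4) becomes $2\mathrm e\lambda(2-\lambda)$. For (2), it only becomes $\mathrm e\tau$ (Proposition 4).

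## 2. Iteration-complexity bounds

### 2.1 Preliminaries

Endow $\mathcal H^n$ with the scalar product $\sum_i\omega_i\langle x_i,y_i\rangle$. Then (3) reads $\mathbf z^{k+1}=\mathbf z^k+\lambda_k(\mathbf T\mathbf z^k+\boldsymbol\varepsilon^k-\mathbf z^k)$, where $\mathbf T$ is the exact unrelaxed step. We measure the disagreement by
$$c_k^2=\sum_i\omega_i\|u_i^{k+1}-\bar u^{k+1}\|^2 .$$

Fix $\beta$, $\gamma$, $(\lambda_k)$, $d_0>0$ and tolerances $\eta_k\ge0$. A *run* is a sequence (3), for any $\mathcal H$, $n$, weights and instance of (1), such that $\mathbf z^0$ is within $d_0$ of a fixed point of $\mathbf T$ and $\|\boldsymbol\varepsilon^k\|\le\eta_k$ for all $k$. Taking suprema over all runs, define
$$W_k=\sup\gamma^2s_k^2,\qquad \underline W_k=\sup\min_{j\le k}\gamma^2s_j^2,\qquad N(\epsilon)=\sup\min\{k:s_k^2\le\epsilon\}.$$

### 2.2 Exact pointwise bound

**Theorem 1 (Exact worst case).** *Let $\lambda_k\equiv1$ and $\eta_k\equiv0$.*

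*(i) If $\gamma\le3\beta/2$, then every run satisfies, for all $k\ge0$ (with $0^0=1$),*
$$\gamma^2s_k^2+c_k^2\le\frac{k^k}{(k+1)^{k+1}}\,d_0^2,$$
*and $W_k$ equals the right-hand side.*

*(ii) If $3\beta/2<\gamma<2\beta$, then $W_1>d_0^2/4$.*

The proof of the upper bound uses only the monotonicity of the $\partial h_i$. It thus also covers (2) when $B=\nabla f$.

### 2.3 Sharp complexity of the termination criterion

**Theorem 2 (Equipartition).** *Let $\eta_k\equiv0$ and $\lambda_k\in[\underline\lambda,\overline\lambda]\subset\,]0,1/\alpha[$. There is a constant $C$, depending only on $\gamma/\beta$, $\underline\lambda$ and $\overline\lambda$, such that every run satisfies, for all $k\ge l\ge0$,*
$$\Big|\sum_{j=l}^k\lambda_j(\gamma^2s_j^2-c_j^2)\Big|\le\frac{Cd_0^2}{\sqrt{l+1}}.$$

For comparison, on the slow runs of Section 3 the sums of $\gamma^2s_j^2$ and of $c_j^2$ over $k/2\le j\le k$ are each of order $d_0^2$.

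**Theorem 3 (Sharp iteration-complexity of (1)).** *Let $\gamma\in\,]0,2\beta[$, $\lambda_k\to\lambda\in\,]0,1/\alpha[$ and $\sum_k\sqrt{k+1}\,\eta_k<\infty$. Put $\kappa=\lambda(2-\lambda)$ and $D=d_0+\sum_k\lambda_k\eta_k$. Then*
$$\lim_{k\to\infty}kW_k=\frac{D^2}{\mathrm e\kappa},\qquad\lim_{k\to\infty}k\underline W_k=\frac{D^2}{2\mathrm e\kappa},\qquad\lim_{\epsilon\to0}\epsilon N(\epsilon)=\frac{D^2}{2\mathrm e\kappa\gamma^2}.$$

For example, with $\lambda=1$ and $\gamma=3\beta/2$, the bound (4) overestimates the worst stopping time by an asymptotic factor $8\mathrm e\approx22$. The factor is unbounded as $\lambda\to1/\alpha$.

**Proposition 4 (Sharp iteration-complexity of (2)).** *Let $\lambda_k\equiv\lambda$ and $\eta_k\equiv0$, and take the suprema over instances of (2), with $B$ in place of $\nabla f$ and resolvents in place of proximity operators. Then $kW_k$ and $k\underline W_k$ both tend to $d_0^2/(\mathrm e\tau)$.*

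Our extremal instances depend on $k$. We do not determine $W_k$ at finite $k$ outside the setting of Theorem 1(i).

## 3. Worst-case examples

This section proves all the lower bounds. Let $\mathcal H=\mathbb R^m\times\mathbb R^{m'}$, $n=2$ and $\omega_1=\omega_2=\frac12$. Given a linear map $M:\mathbb R^m\to\mathbb R^{m'}$, let $h_1$ and $h_2$ be the indicator functions of the graphs of $M$ and $-M$. Let $f$ depend only on the first variable and be minimal at $0$.

Identify $(x,y)$ isometrically with $\mathbf z=((x,y),(x,-y))$. The two projections in (3) are then $(x',\pm Mx')$, and $\mathbf T(x,y)=(x',y')$, where
$$x'+M^*y'=x-\gamma\nabla f(x),\qquad y'-Mx'=y.\tag{5}$$
The criterion is $\gamma s=\|M^*y'+\gamma\nabla f(x')\|$, and $0$ is a fixed point.

**Beyond $3\beta/2$.** Let $\mu=(\gamma/\beta-1)^{-1}\in\,]1,2[$ and $\sigma=\sqrt{1+\mu}$. Take $m=2$, $m'=1$, $f(x)=x_2^2/(2\beta)$ and $Mx=\sigma x_1+x_2$. Then $x-\gamma\nabla f(x)=(x_1,-x_2/\mu)$, and substitution in (5) gives the orbit
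$$\big((2\sigma,\mu^2-\mu),0\big)\ \mapsto\ \big((\sigma,-\mu),1\big)\ \mapsto\ \big((0,0),1\big).$$
Thus $\gamma^2s_1^2=\sigma^2+1$, whereas $\|\mathbf z^0\|^2=4\sigma^2+(\mu^2-\mu)^2<4(\sigma^2+1)$. Rescaling proves Theorem 1(ii).

**Rotations.** Take $f=0$, $m=m'$ and $M=\tan\theta\,\mathrm{Id}$. This is the classical two-subspace example, see [3]. Identify $(x,y)$ with $x+\mathrm iy\in\mathbb C^m$. By (5), $\mathbf T$ is multiplication by $1-w$, where $w=-\mathrm i\sin\theta\exp(\mathrm i\theta)$. Hence
$$\gamma s_j=\|\operatorname{Re}(w\mathbf z^j)\|,\qquad|1-\lambda_jw|^2=1-\lambda_j(2-\lambda_j)\sin^2\theta .$$

For Theorem 1(i) with $k\ge1$, take $m=1$, $\sin^2\theta=1/(k+1)$ and $|\mathbf z^0|=d_0$. Choose the phase of $\mathbf z^0$ so that $w\mathbf z^k$ is real. Then $\gamma^2s_k^2=d_0^2\sin^2\theta\cos^{2k}\theta$, which is the claimed value. For $k=0$, take instead $n=1$, $f=0$ and $h_1$ the indicator of $\{0\}$.

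For Theorem 3, take $\sin^2\theta=1/(\kappa k)$. Let $\boldsymbol\varepsilon^j$ have norm $\eta_j$ and the direction of $(1-\lambda_jw)\mathbf z^j$. If $\|\mathbf z^0\|=d_0-o(1)$, then uniformly for $\sqrt k\le j\le k$,
$$\|\mathbf z^j\|\ge\Big(\|\mathbf z^0\|+\sum_{i<j}\lambda_i\eta_i\Big)\prod_{i<k}|1-\lambda_iw|=\frac D{\sqrt{\mathrm e}}-o(1).$$
With $m=1$, rotate the whole run so that $w\mathbf z^k$ is real. This gives $\liminf kW_k\ge D^2/(\mathrm e\kappa)$.

With $m=2$, take $\mathbf z^0$ proportional to $(1,\mathrm i)$. All iterates are then complex multiples of this vector, so $\gamma^2s_j^2=\frac12|w|^2\|\mathbf z^j\|^2$ for *every* $j$.

To cover $j<\sqrt k$, append a second block of this type, without errors, with $\sin^2\theta'=k^{-1/2}$ and initial norm $k^{-1/8}$. Shrink the first block so that the total initial norm is $d_0$. For $j<\sqrt k$, the second block contributes at least a constant times $k^{-3/4}$ to $\gamma^2s_j^2$. Therefore $\liminf k\underline W_k\ge D^2/(2\mathrm e\kappa)$.

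**Inclusions.** Let $L=\gamma/\beta$, $t=(\tau k)^{-1/2}$, $n=1$ and $\mathcal H=\mathbb C$. Let $\gamma A_1$ and $\gamma B$ be multiplication by $\mathrm i(1-L/2)t$ and by $b=\mathrm iLt/(2+\mathrm it)$. Since $\operatorname{Re}b=|b|^2/L$, the operator $B$ is $\beta$-cocoercive. The map $\mathrm{Id}-\mathbf T$ is multiplication by
$$w=\frac{\mathrm i(1-L/2)t+b}{1+\mathrm i(1-L/2)t}=\mathrm it+(1-L/4)t^2+O(t^3).$$
So $|1-\lambda w|^2=1-\tau t^2+O(t^3)$. For $|z^0|=d_0$, the sequence $\gamma s_j=|1-b|\,|w|\,|z^j|$ is non-increasing, and $k\gamma^2s_k^2\to d_0^2/(\mathrm e\tau)$. This is the lower bound in Proposition 4.

**The ergodic bound.** The constant 2 in the error-free ergodic bound $2d_0/(\gamma\Lambda_k)$ of [1], where $\Lambda_k=\sum_{j\le k}\lambda_j$, cannot be lowered. For $f=0$ the quantity it bounds is $\|x^0-x^{k+1}\|/(\gamma\Lambda_k)$. With constant relaxation, the rotation with $m=1$, $\theta=\pi/\Lambda_k$ and $\mathbf z^0=d_0$ gives $\mathbf z^{k+1}\to-d_0$.

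## 4. Proofs

From now on all vectors lie in $\mathcal H^n$. We drop boldface, write iteration indices as subscripts, and set $\Delta y_j=y_j-y_{j+1}$ for any sequence. Recall that $L=\gamma/\beta<2$ and $1/\alpha=2-L/2$.

### 4.1 Preparatory lemmata

Let $P$ be the projector onto the diagonal and $P^\perp=\mathrm{Id}-P$. Put $F(z)=\gamma f(\sum_i\omega_iz_i)$ and $G(z)=\gamma\sum_ih_i(z_i)$, and define
$$b(z)=\nabla F(z),\quad u(z)=\operatorname{prox}_G(2Pz-z-b(z)),\quad e(z)=Pz-u(z)=z-Tz.$$
The map $b$ is $L$-Lipschitz and takes its values in the diagonal. Moreover,
$$a(z):=e(z)-P^\perp z-b(z)\in\partial G(u(z)).$$

Let $z^\star$ be a fixed point within $d_0$ of $z_0$. Translate $z$ by $z^\star$ and $u$ by $Pz^\star$. Subtract from $F$ and $G$ their supporting affine functions at these points, with slopes $b(z^\star)$ and $a(z^\star)$. This preserves the relations above, as well as $e$, $s_k$ and $c_k$. So we may assume
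$$z^\star=0,\qquad F\ge F(0)=0,\qquad G\ge G(0)=0 .$$

Write $b_j=b(z_j)$, and likewise $u_j$, $e_j$, $a_j$ and $F_j$. Put $Z_j=\|z_j\|^2$, $E_j=\|e_j\|^2$ and $v_j=b_j-b(z_j-e_j)$. By definition,
$$\gamma s_j=\|Pe_j-v_j\|,\qquad c_j=\|P^\perp e_j\|,\qquad\gamma^2s_j^2+c_j^2=\|e_j-v_j\|^2.\tag{6}$$

The first inequality of the next lemma expresses the forward–partial inverse form of GFB [12].

**Lemma 1.** *Let $\delta$ denote the difference of values at two points $z,z'$. Then*
$$\langle\delta e-\delta b,\ \delta z-\delta e\rangle=\langle\delta a,\delta u\rangle\ge0,\tag{7}$$
$$F(z')\ge F(z)+\langle b(z),z'-z\rangle+\tfrac1{2L}\|\delta b\|^2,\qquad\langle\delta b,\delta z\rangle\ge\tfrac1L\|\delta b\|^2,\tag{8}$$
$$2\langle\delta e,\delta z\rangle-\lambda\|\delta e\|^2\ge Q_\lambda(\delta e,\delta b),\tag{9}$$
*where $Q_\lambda(x,y)=(2-\lambda)\|x\|^2-2\langle x,y\rangle+\frac2L\|y\|^2$ is positive definite for $\lambda<1/\alpha$.*

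*Proof.* For (7), expand $\langle\delta e-P^\perp\delta z-\delta b,\ P\delta z-\delta e\rangle$, and use $P^\perp\delta b=0$ and the monotonicity of $\partial G$. The inequalities (8) hold for every convex function with $L$-Lipschitz gradient [13, Theorem 18.15]. Together, (7) and (8) give (9). Finally, $\lambda<1/\alpha$ means $2(2-\lambda)/L>1$. ∎

By (9), $\mathrm{Id}-\lambda_je$ is nonexpansive and $e$ is 2-Lipschitz. By (6) and (8),
$$0\le\|Pe_j\|^2-\gamma^2s_j^2=2\langle v_j,e_j\rangle-\|v_j\|^2\le2\langle v_j,e_j\rangle.\tag{10}$$

Put $\nu_j=\|\Delta e_j\|+\|\Delta b_j\|$, $\rho_j=\|e_j\|\nu_j$ and $\chi_j=\|z_j\|\|e_j\|$.

**Lemma 2.** *Suppose that $\lambda_j\in[\underline\lambda,\overline\lambda]\subset\,]0,1/\alpha[$ and that the errors vanish from index $K$ on. For $j,l\ge K$, with constants depending only on $L,\underline\lambda,\overline\lambda$:*

*(i) $Z_j$ and $E_j$ are non-increasing, $\lambda_j\Delta E_j\ge Q_{\lambda_j}(\Delta e_j,\Delta b_j)$, and*
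$$\sum_{j\ge l}E_j=O(Z_l),\qquad\sum_{j\ge l}\nu_j^2=O(E_l),\qquad\sum_{j\ge l}\rho_j=O(\chi_l);$$

*(ii) $0\le F_j\le\langle b_j,z_j\rangle\le3\chi_j$, and $\lambda_j\langle b_j,e_j\rangle=\Delta F_j+O(\rho_j)$.*

*Proof.* (i) Applied to $(z_j,0)$, inequality (9) gives $\Delta Z_j\ge\lambda_jQ_{\lambda_j}(e_j,b_j)$. Applied to $(z_j,z_{j+1})$, it gives the stated bound on $\Delta E_j$. The forms are uniformly positive definite, so summation yields the first two estimates. The third follows by Cauchy–Schwarz.

(ii) By (7), $\langle b_j,z_j\rangle\le\langle e_j,z_j+b_j\rangle\le3\chi_j$. Convexity gives $F_j\le\langle b_j,z_j\rangle$ and $\lambda_j\langle b_{j+1},e_j\rangle\le\Delta F_j\le\lambda_j\langle b_j,e_j\rangle$. ∎

In particular, $E_l=O(Z_K/(l-K+1))$ and $\nu_j=O(\|e_j\|)$.

### 4.2 Proofs of main results

Only the upper bounds remain to be shown.

**Proof of Theorem 1.** Here $z_{j+1}=z_j-e_j$. Put $r_{j+1}=e_j-\Delta b_j$ and
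$$R_j=\|r_j\|^2,\quad\Pi_j=\langle r_j,z_j\rangle,\quad Y_j=\|\Delta b_j\|^2,\quad F_j^*=\langle b_j,z_j\rangle-F_j .$$
By (6), we must bound $R_{k+1}$. Since $e_{j-1}-b_{j-1}=r_j-b_j$, comparison with the fixed point in (7) and (8) gives
$$F_j,\ F_j^*\ge\tfrac1{2L}\|b_j\|^2\quad(j\ge0),\qquad\Pi_j\ge F_j+F_j^*\quad(j\ge1).\tag{11}$$

*Step 1: the distance.* Expanding the squares gives
$$\Delta Z_j=R_{j+1}+2\Pi_{j+1}+2\langle\Delta b_j,z_j\rangle-Y_j.$$
Inequality (8) with $(z,z')=(z_{j+1},z_j)$ reads $\langle\Delta b_j,z_j\rangle\ge\Delta F_j^*+Y_j/(2L)$. Hence
$$Z_j-2F_j^*\ge Z_{j+1}+R_{j+1}+2(\Pi_{j+1}-F_{j+1}^*)+(\tfrac1L-1)Y_j.\tag{12}$$
Since $L\le3/2$, (11) yields
$$(1-\tfrac1L)Y_0\le\tfrac1{2L}Y_0\le\tfrac1L(\|b_0\|^2+\|b_1\|^2)\le2F_0^*+2\min\{F_1,F_1^*\}.$$
So (12) at $j=0$ gives
$$U_1:=R_1+Z_1+2(\Pi_1-F_1^*)\le Z_0+2\min\{F_1,F_1^*\}.\tag{13}$$
By (11), this implies $R_1\le Z_0$, which is the case $k=0$.

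*Step 2: the residual.* Let $k\ge1$, $p=1/(k+1)$ and $q=1-p$. For $j\ge1$, inequality (7) at $(z_{j-1},z_j)$ and (8) give
$$\langle r_j-r_{j+1},e_j\rangle\ge\langle\Delta b_j,e_j\rangle\ge Y_j/L.$$
Also, $2\langle r_{j+1},e_j\rangle-E_j=R_{j+1}-Y_j$ and $2\langle z_j,e_j\rangle-E_j=\Delta Z_j$. Therefore
$$\|pz_j+qr_j\|^2\ge2\langle pz_j+qr_j,e_j\rangle-E_j\ge p\Delta Z_j+q\big(R_{j+1}+(\tfrac2L-1)Y_j\big).\tag{14}$$

*Step 3: a contracting potential.* Consistently with (13), define
$$U_j=jR_j+\big(1-\tfrac{j-1}k\big)Z_j+2(\Pi_j-F_j^*),$$
$$V_j=jqR_j+(1-jp)Z_j+2jp\Pi_j-2F_j^*.$$
Adding $j/q$ times (14) to (12), we get for $j\ge1$
$$V_j\ge U_{j+1}+\Big(\frac{2j+1}L-j-1\Big)Y_j\ge U_{j+1},$$
again because $L\le3/2$. For $1\le j\le k$, (11) gives
$$qU_j-V_j=2p\big((k-j)\Pi_j+F_j^*\big)\ge2p(k-j+1)F_j^*\ge0.$$
Thus $U_{j+1}\le qU_j$ for $1\le j\le k$. At $j=1$ we have the stronger bound $U_2\le q(U_1-2F_1^*)\le qZ_0$, by (13). Using (11) once more,
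$$(k+1)R_{k+1}\le U_{k+1}\le q^kZ_0 .\qquad∎$$

**Proof of Theorem 2.** We track a Lagrangian, as is customary in the analysis of the alternating direction method [14], and bound its variation from both sides.

Convexity gives $\langle a_{j+1},\Delta u_j\rangle\le G(u_j)-G(u_{j+1})\le\langle a_j,\Delta u_j\rangle$. By (7), the two bounds differ by $\langle\Delta e_j-\Delta b_j,\lambda_je_j-\Delta e_j\rangle=O(\rho_j)$.

Put $y_j=P^\perp z_j+b_j$. Then $a_j=e_j-y_j$ and $\Delta u_j=\lambda_jPe_j-\Delta e_j$, so
$$G(u_j)-G(u_{j+1})=\lambda_j\|Pe_j\|^2-\lambda_j\langle b_j,e_j\rangle+\langle y_j,\Delta e_j\rangle+O(\rho_j).$$
Since $\Delta y_j=\lambda_jP^\perp e_j+\Delta b_j$,
$$\langle y_j,\Delta e_j\rangle=\Delta\langle y_j,e_j\rangle-\langle\Delta y_j,e_{j+1}\rangle=\Delta\langle y_j,e_j\rangle-\lambda_jc_j^2+O(\rho_j).$$
With Lemma 2(ii), the quantity $\Psi_j=G(u_j)+F_j-\langle y_j,e_j\rangle$ therefore satisfies
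$$\Delta\Psi_j=\lambda_j(\|Pe_j\|^2-c_j^2)+O(\rho_j).$$
Moreover, $0\le G(u_j)\le\langle a_j,u_j\rangle=\langle e_j-b_j,z_j-e_j\rangle\le3\chi_j$. Hence $\Psi_j=O(\chi_j)$, and summation gives
$$\sum_{j=l}^k\lambda_j(\|Pe_j\|^2-c_j^2)=O(\chi_l).\tag{15}$$

It remains to replace $\|Pe_j\|$ by $\gamma s_j$. Let $m=\lceil1/\underline\lambda\rceil$ and $\Lambda=\lambda_j+\dots+\lambda_{j+m-1}\ge1$. The point $z_j-\Lambda e_j$ lies within $O(\nu_j+\dots+\nu_{j+m-1})$ of $z_{j+m}$. Since $b$ is monotone and Lipschitz,
$$\langle v_j,e_j\rangle\le\langle b_j-b(z_j-\Lambda e_j),e_j\rangle=O\big(\|e_j\|(\nu_j+\dots+\nu_{j+m-1})\big).$$
By Cauchy–Schwarz and Lemma 2(i), these terms sum over $j\ge l$ to $O(\chi_l)$. We conclude with (10) and $\chi_l=O(d_0^2/\sqrt{l+1})$. ∎

**Proof of Theorem 3.** Fix $\xi\in\,]0,\frac14[$, and put $K=\lceil\xi k\rceil$, $l=2K$ and $m=k-3K$. All estimates below hold as $k\to\infty$, uniformly over runs.

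*Step 1: removing the errors.* Nonexpansiveness gives $\|z_K\|\le D$. It also shows that deleting the errors from index $K$ on changes each $e_j$ by at most $4\sum_{i\ge K}\eta_i=o(k^{-1/2})$. By (10), it suffices to bound $\|Pe_j\|$ for this modified run. Lemma 2 then gives $E_l=O(1/k)$ and $\chi_l=O(k^{-1/2})$.

*Step 2: two inequalities in which $f$ disappears.* Call a sequence indexed by $j\ge l$ *negligible* if all its partial sums are uniformly $o(1)$. Write $\simeq$ and $\gtrsim$ for equality and inequality up to a negligible sequence. By Lemma 2 and $\lambda_j\to\lambda$, the following are negligible:

- every $O(\rho_j)$ sequence;
- the differences of every $O(\chi_j)$ sequence, and hence also $\lambda_j\langle b_j,e_j\rangle$;
- every sequence that is $O\big(|\lambda_j-\lambda|(E_j+m\Delta E_j+m\nu_j^2)\big)$.

Put $\hat E_j=m\kappa E_j=O(1)$. By (7), $\langle e_j,z_j\rangle\ge E_j-\langle b_j,e_j\rangle$. So
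$$\Delta Z_j\ge\lambda_j(2-\lambda_j)E_j-2\lambda_j\langle b_j,e_j\rangle\simeq\hat E_j/m.\tag{16}$$

Next, let $w_j=(2-\lambda)\Delta e_j-\Delta b_j$. By Lemma 2(i) and $2(2-\lambda)/L\ge1$,
$$\Delta\hat E_j\gtrsim m(2-\lambda)Q_\lambda(\Delta e_j,\Delta b_j)\ge m\|w_j\|^2\ge-2\langle w_j,z_j\rangle-Z_j/m.$$
The two parts of the scalar product are
$$\langle\Delta e_j,z_j\rangle=\Delta\langle e_j,z_j\rangle-\lambda_j\langle e_{j+1},e_j\rangle\simeq-\lambda E_j,$$
$$\langle\Delta b_j,z_j\rangle=\Delta\langle b_j,z_j\rangle-\lambda_j\langle b_{j+1},e_j\rangle\simeq0 .$$
Hence
$$\Delta\hat E_j\gtrsim(2\hat E_j-Z_j)/m.\tag{17}$$

*Step 3: summation.* Let $\phi(t)=(1-t)\exp t$ and $\psi(t)=t\exp t$. On $[0,1]$ these functions are nonnegative and monotone, with $\phi'=-\psi$ and $\psi'=\phi+2\psi$. Put $t_j=(j-l)/m$ and $\Phi_j=\phi(t_j)Z_j+\psi(t_j)\hat E_j$. For $l\le j<l+m$, Taylor's formula gives
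$$\Delta\Phi_j=\phi(t_{j+1})\Big(\Delta Z_j-\frac{\hat E_j}m\Big)+\psi(t_{j+1})\Big(\Delta\hat E_j-\frac{2\hat E_j-Z_j}m\Big)+O(m^{-2}).$$
By Abel summation, a negligible sequence multiplied by bounded monotone weights has sum $o(1)$. So (16) and (17) imply $\Phi_{l+m}\le\Phi_l+o(1)$. Since $\Phi_l=Z_l\le D^2$, this gives
$$\mathrm e\,m\kappa E_{k-K}\le D^2+o(1).\tag{18}$$
As $E_k\le E_{k-K}$, we obtain $\limsup kW_k\le D^2/(\mathrm e\kappa(1-3\xi))$.

*Step 4: the stopping time.* Apply (15) on $k-K\le j\le k$, with $c_j^2=E_j-\|Pe_j\|^2$. Some $j$ in this window satisfies
$$2\|Pe_j\|^2\le E_j+O(k^{-3/2})\le E_{k-K}+O(k^{-3/2}).$$
Thus $\limsup k\underline W_k\le D^2/(2\mathrm e\kappa(1-3\xi))$. Letting $\xi\to0$ proves the first two limits. The third follows because $N(\epsilon)>k$ if and only if $\underline W_k>\gamma^2\epsilon$. ∎

**Proof of Proposition 4.** For (2), the operator $T$ is $\alpha$-averaged and $\gamma s_k\le\|e_k\|$ [1]. So $\tilde e=e/(2\alpha)$ is firmly nonexpansive, which is the inequality in (7) with $b=0$. The iteration reads $z_{j+1}=z_j-2\alpha\lambda\,\tilde e(z_j)$, with $2\alpha\lambda<2$.

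Lemma 2 and (18) rely only on that inequality and on (8). They therefore apply to $\tilde e$, with $F=0$, $L$ arbitrarily small, and $\kappa$ replaced by $2\alpha\lambda(2-2\alpha\lambda)=4\alpha^2\tau$. This gives $\limsup kW_k\le d_0^2/(\mathrm e\tau)$, and $\underline W_k\le W_k$. ∎

## References

[1] J. Liang, J. Fadili and G. Peyré, "Iteration-complexity of a generalized forward backward splitting algorithm," arXiv:1310.6636. See also "Convergence rates with inexact non-expansive operators," arXiv:1404.4837.

[2] H. Raguet, J. Fadili and G. Peyré, "A generalized forward-backward splitting," *SIAM J. Imaging Sci.*, 2013.

[3] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," arXiv:1406.4834.

[4] M. Bravo, R. Cominetti and M. Pavez-Signé, "Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces," arXiv:1705.09340.

[5] G. Gu and J. Yang, "Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems," *SIAM J. Optim.*, 2020.

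[6] F. Lieder, *Projection Based Methods for Conic Programming*, PhD thesis, Düsseldorf, 2018.

[7] H. Abbaszadehpeivasti and M. Zamani, "On the convergence rate of the Douglas-Rachford splitting algorithm," preprint, 2025.

[8] X. Huang, E. K. Ryu and W. Yin, "Tight coefficients of averaged operators via scaled relative graph," arXiv:1912.01593.

[9] L. Condat, D. Kitahara, A. Contreras and A. Hirabayashi, "Proximal splitting algorithms: a tour of recent advances, with new twists," arXiv:1912.00137.

[10] E. D. H. Nguyen, J. J. Suh, X. Jiang and S. Ma, "Exact worst-case convergence rates for Douglas–Rachford and Davis–Yin splitting methods," arXiv:2506.23475.

[11] K. Liu and J. Hu, "Sharp last-iterate objective bounds for Douglas–Rachford splitting," arXiv:2612.01305.

[12] L. M. Briceño-Arias, "Forward-Douglas–Rachford splitting and forward-partial inverse method for solving monotone inclusions," *Optimization*, 2015.

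[13] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[14] M. Hong and Z.-Q. Luo, "On the linear convergence of the alternating direction method of multipliers," *Math. Program.*, 2017.
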